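# On the control error for penalized elliptic obstacle problems: a direct proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Obstacle problem, Optimal control, Penalization, Finite element method, A priori error analysis

**Abstract.** We give a direct proof of the control error estimate $O(\varepsilon^{1/2}+h|\log h|)$ of Weiß and Weymuth for the penalized finite element discretization of an optimal control problem governed by the obstacle problem. The setting is theirs: at most three dimensions, quasi-uniform meshes, a bounded disturbance $f$, a $W^{2,\infty}$-obstacle that is negative on the boundary, and quadratic growth of the objective. The proof combines a growth lemma for the discrete state with one comparison argument. The rate holds if $f$ is integrated exactly. If $f$ is replaced by its elementwise means, a data error enters, which leaves the rate unchanged for $f\in H^1$. An example shows that in this second variant the rate can fail for merely bounded $f$.

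## 1. Introduction

This paper deals with the finite element approximation of an optimal control problem whose state solves an obstacle problem. Since the control-to-state map is not differentiable, error bounds for the control are derived from quadratic growth of the objective and a second order $L^2$-estimate for the state. The latter is the hard part, because $H^2$-regularity alone does not provide it, see [5].

Meyer and Thoma [2] carried out this program on meshes with a discrete maximum principle. For a penalized scheme on general quasi-uniform meshes, Weiß and Weymuth [1, Theorem 4.9] state the estimate

$$\|u^*_{\varepsilon,h}-u^*\|_{L^2(\Omega)}\le C\big(\varepsilon^{1/2}+h|\log h|\big).\tag{1.1}$$

They first prove convergence of the discrete controls and bound them in $H^1$ through an optimality system. They then import a regularization estimate and a discretization estimate from [3,4]. The discretization estimate is the main result of [3]. It rests on a truncation of the penalty, estimates for locally discrete harmonic functions, and an $L^\infty$–$L^1$ duality argument for the nonlinear equation.

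We replace all of these steps by two. First, the gap between the discrete state and the obstacle is of order $\varepsilon+h^2$ near the contact set. This follows from an energy estimate and the mean value inequality. Second, a small correction of the discrete state can then be compared directly with the exact state. The only nonelementary finite element result we use is the classical interior maximum norm estimate for the *linear* Poisson equation [7].

The scheme of [1] differs from the setting of [3] in three respects that matter here.

- The penalty is not truncated. We treat it as it stands, with no coupling of $\varepsilon$ and $h$.
- The estimate of [3] involves the $L^\infty$-norm of the control, which the $H^1$-norm does not bound in two or three dimensions (compare [6, Theorem 4.5]). We need neither bound for the discrete controls.
- The disturbance $f$ is replaced by its elementwise means. The resulting error is not accounted for in [1], and Example 5.1 shows that (1.1) can then be false if $f$ is merely bounded. We therefore include this error in Theorem 4.2. It vanishes if $f$ is integrated exactly, as in [3], and it does not affect (1.1) if $f\in H^1(\Omega)$.

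Several of our tools are borrowed. The passage from states to controls follows [1,2,8], and the contact-free boundary strip is used in [2,3]. The energy estimates use ideas of Falk [9], Mosco and Strang [10], and Nitsche and Schatz [11]. The growth lemma is a discrete version of a classical property of the obstacle problem [12], obtained by iterating down to a smallest scale as in [13]. Applying the continuous comparison principle to a corrected discrete solution is known from a posteriori analysis [14].

Section 2 introduces the problem, its discretization and the classical results we need. Section 3 contains the growth lemma and Section 4 the error estimates. The example is given in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and problem statement

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and set $a(y,v):=(\nabla y,\nabla v)$ and $v_\pm:=\max(\pm v,0)$. Euclidean balls are denoted by $B_R(x)$.

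Let $K:=\{v\in H_0^1(\Omega):v\ge\psi\}$. For $u\in L^2(\Omega)$, the state $y=S(u)\in K$ is the solution of

$$a(y,v-y)\ge(u+f,v-y)\quad\forall v\in K.$$

The control problem is to minimize $g(u):=J(S(u),u)$ over $L^2(\Omega)$, where

$$J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2 .$$

The following hypotheses, taken from [1, Section 2.1, Assumption 4.1 and Theorem 4.9], hold throughout.

**Assumption 2.1.**

(i) $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain that is a convex polytope or of class $C^{1,1}$.

(ii) $y_d\in L^2(\Omega)$, $\alpha>0$, $f\in L^\infty(\Omega)$, and $\psi\in W^{2,\infty}(\Omega)$ with $\psi<0$ on $\partial\Omega$.

(iii) The control $u^*\in L^\infty(\Omega)$ satisfies, for some $\rho,\delta>0$,

$$g(u)\ge g(u^*)+\delta\|u-u^*\|^2\quad\forall u\in\mathcal B:=\{u\in L^2(\Omega):\|u-u^*\|\le\rho\}.\tag{2.1}$$

The further hypothesis [1, Assumption 4.1(iii)] only identifies the discrete problem below with its abs-linearized form. It is not needed here.

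### 2.2. The discrete system

We use conforming quasi-uniform simplicial meshes of width $h$ that cover a set $\Omega_h\subset\Omega$. For a polytope, $\Omega_h=\Omega$. For a curved boundary we adopt the usual convention that $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\partial\Omega$.

Let $V^h\subset H^1_0(\Omega_h)$ be the space of continuous piecewise affine functions and $U^h$ the space of piecewise constant functions, both extended by zero. We denote by $P^h$ the $L^2$-projection onto $U^h$ and by $R^h$ the Ritz projection onto $V^h$. Further, $I^h$ is nodal interpolation, and $I_0^h$ is nodal interpolation with the boundary values set to zero. We put $\psi^h:=I^h\psi$. Integrals involving $\psi^h$ are taken over $\Omega_h$.

The discrete state $y^h=S_{\varepsilon,h}(u)\in V^h$ is the unique solution of

$$a(y^h,v)-\tfrac1\varepsilon\big((\psi^h-y^h)_+,v\big)=(u+f^h,v)\quad\forall v\in V^h,\tag{2.2}$$

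where the functions $f^h$ are uniformly bounded in $L^\infty(\Omega)$. The discrete control problem is

$$\min_{u\in U^h}\ g_{\varepsilon,h}(u):=J(S_{\varepsilon,h}(u),u).\tag{2.3}$$

For $f^h=P^hf$ this is [1, (3.14)], while $f^h=f$ means exact integration.

Constants, including the thresholds implicit in "$\varepsilon$ and $h$ small", depend only on $\Omega$, the mesh regularity, $\psi,y_d,\alpha,\rho,\delta$, and a common $L^\infty$-bound for $u^*$, $f$ and $f^h$.

### 2.3. Known results

The solution operator $G$ of the Poisson equation is bounded from $L^2(\Omega)$ to $H^2(\Omega)\cap H_0^1(\Omega)$, and $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$. The state $y=S(u)$ and its multiplier $\mu:=-\Delta y-u-f$ satisfy

$$\mu\ge0,\qquad\mu\,(y-\psi)=0,\qquad\|y\|_{H^2(\Omega)}+\|\mu\|\le C(1+\|u\|),\tag{2.4}$$

see [15, Chapter IV] and [16]. By monotonicity, $S$ and $S_{\varepsilon,h}$ are Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$, uniformly in $\varepsilon$ and $h$.

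We use the standard estimates, see [17],

$$\|v-v^h\|+h\|\nabla(v-v^h)\|\le Ch^2\|v\|_{H^2(\Omega)},\qquad\|q-P^hq\|_{H^{-1}(\Omega)}\le Ch\|q-P^hq\|\tag{2.5}$$

for $v\in H^2(\Omega)\cap H_0^1(\Omega)$, $v^h\in\{I_0^hv,R^hv\}$ and $q\in L^2(\Omega)$. If $v$ is affine on an element $T$, the inverse inequality gives

$$\|v\|_{L^\infty(T)}\le Ch^{-1/2}\|v\|_{L^6(T)}.\tag{2.6}$$

We always combine (2.6) with the embedding $H^1\hookrightarrow L^6$.

For fixed $D\Subset D'\Subset\Omega$ and small $h$, the interior estimate of Schatz and Wahlbin [7] reads

$$\|v-R^hv\|_{L^\infty(D)}\le C\big(|\log h|\,\|v-I^hv\|_{L^\infty(D')}+\|v-R^hv\|\big).$$

It is trivial for $d=1$, where $R^h=I^h$. For bounded $q$, the gradient of $Gq$ has the interior modulus of continuity $C\|q\|_{L^\infty(\Omega)}\,s|\log s|$. Hence

$$\|Gq-R^hGq\|_{L^\infty(D)}\le Ch^2|\log h|^2\|q\|_{L^\infty(\Omega)}.\tag{2.7}$$

Finally, we need an approximation from below, cf. [10]. Let $\varphi$ be continuous and elementwise in $H^2$. The numbers $c_T:=\|\varphi-I^h\varphi\|_{L^\infty(T)}$ satisfy $c_T\le Ch^{2-d/2}|\varphi|_{H^2(T)}$. Lower each nodal value of $I^h\varphi$ by the largest $c_T$ among the adjacent elements, and call the result $L^h\varphi$. Then $L^h\varphi\le\varphi$, the support grows by at most $2h$, and $\chi:=\varphi-L^h\varphi$ satisfies

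$$\|\chi\|_{L^2(T)}+h\|\nabla\chi\|_{L^2(T)}+h^{d/2}\|\chi\|_{L^\infty(T)}\le Ch^2\max_{\bar T'\cap\bar T\ne\emptyset}|\varphi|_{H^2(T')}.\tag{2.8}$$

## 3. The discrete state near the contact set

Fix $u\in\mathcal B$ and set

$$t:=\|u-u^*\|,\qquad y^h:=S_{\varepsilon,h}(u),\qquad w:=y^h-\psi^h,\qquad\lambda:=w_-/\varepsilon,$$

with $\lambda=0$ outside $\Omega_h$. Let $y:=S(u+f^h-f)$ be the exact state for the right-hand side $u+f^h$, and let $\mu$ be its multiplier.

For $v\in V^h$, the inverse inequality gives

$$|a(\psi^h,v)|\le|a(\psi^h-\psi,v)|+|(\Delta\psi,v)|\le C\big(h\|\nabla v\|_{L^1(\Omega)}+\|v\|_{L^1(\Omega)}\big)\le C\|v\|_{L^1(\Omega)}.$$

By the Hahn–Banach theorem, $a(\psi^h,\cdot)$ is represented on $V^h$ by a uniformly bounded function. Thus (2.2) takes the form

$$a(w,v)=(F+\lambda,v)\quad\forall v\in V^h,\qquad\text{where }|F|\le C+|u-u^*|.\tag{3.1}$$

We first keep the contact sets away from the boundary, using Falk's argument.

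**Lemma 3.1.** *There is $r_0>0$ such that, for small $h$ and all $\varepsilon>0$, the sets $\{y=\psi\}$ and $\{w\le0\}$ have distance at least $2r_0$ from $\partial\Omega$. Moreover, $\|w\|_{L^\infty(\Omega_h)}+\|\nabla w\|_{L^2(\Omega_h)}\le C$.*

**Proof.** By (2.4), $|y(x)|\le C\operatorname{dist}(x,\partial\Omega)^{1/2}$. Since $\psi<0$ on $\partial\Omega$, this proves the claim for $y$.

Let $e:=y^h-I_0^hy$. From $I_0^hy\ge\psi^h$ we get $(\lambda,e)\le(\lambda,w)=-\varepsilon\|\lambda\|^2$. Where $\mu>0$ we have $y=\psi$, and so $-e\le|I_0^hy-y|+|\psi-\psi^h|+\varepsilon\lambda$ there. Therefore

$$\|\nabla e\|^2=a(y-I_0^hy,e)+(\lambda-\mu,e)\le Ch\|\nabla e\|+Ch^2+C\varepsilon\|\lambda\|-\varepsilon\|\lambda\|^2,$$

which gives $\|\nabla e\|^2+\varepsilon\|\lambda\|^2\le C(h^2+\varepsilon)$.

If $\varepsilon\le h^2$, put $z:=y$. Otherwise $\|\lambda\|\le C$, and we put $z:=G(u+f^h+\lambda)$, so that $y^h=R^hz$. In both cases $\|z\|_{H^2(\Omega)}\le C$ and $\|\nabla(y^h-I_0^hz)\|\le Ch$. Hence $\|\nabla y^h\|\le C$. Moreover, (2.6) and the Hölder continuity of $z$ give $|y^h(x)|\le C(h+\operatorname{dist}(x,\partial\Omega))^{1/2}$. The claims for $w$ follow. □

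For a point $x_0$ with $w(x_0)\le0$ and for $R\le r_0$, define

$$M(R):=\|w\|_{L^\infty(B_R(x_0))}+R^{1-d/2}\|\nabla w\|_{L^2(B_R(x_0))}.$$

A nonnegative superharmonic function that vanishes at an interior point vanishes identically. The next lemma is an approximate version of this fact.

**Lemma 3.2.** *There is a constant $\kappa\ge4$ such that, for small $h$ and $\kappa(h+\varepsilon^{1/2})\le R\le r_0/4$,*

$$M(R)\le4^{-3}M(4R)+CR^{2-d/2}\|F\|_{L^2(B_{4R}(x_0))}.$$

**Proof.** Rescaling by $R$ replaces $h,\varepsilon,F$ by $h/R,\varepsilon/R^2,R^2F$. We may thus assume $x_0=0$, $R=1$ and $h+\varepsilon^{1/2}\le1/\kappa$. Put $N:=M(4)+\|F\|_{L^2(B_4)}$. In this proof, norms and scalar products are taken over $B_3$ unless indicated otherwise.

*Step 1: $w$ is close to an $H^2$-function.* Fix $0\le\eta\in C_c^\infty(B_2)$ with $\eta=1$ on $B_1$, and set

$$q:=\eta(F+w)-2\nabla\eta\cdot\nabla w-w\Delta\eta .$$

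Let $z\in H^1(B_3)$ solve the monotone Neumann problem

$$(z,v)_{H^1}=(q+\nu,v)\quad\forall v\in H^1(B_3),\qquad\nu:=z_-/\varepsilon .$$

Testing with $\nu$ gives $\|\nu\|\le\|q\|\le CN$. By $H^2$-regularity on the ball [16], $z$ has an extension with $\|z\|_{H^2(\mathbb R^d)}\le CN$. For $e:=\eta w-z$, integration by parts shows

$$(e,v)_{H^1}=a(w,\eta v)-(F,\eta v)-(\nu,v)\quad\forall v\in H^1(B_3).$$

Choose $v:=L^he$ and put $\tilde v:=L^h(\eta v)$. The function $\tilde v$ is supported in $B_3$ and is thus admissible in (3.1). Hence

$$(e,v)_{H^1}=a(w,\eta v-\tilde v)-(F,\eta v-\tilde v)+(\lambda,\tilde v)-(\nu,v).\tag{3.2}$$

Since $w$ and $v$ are piecewise affine, (2.8) yields

$$\|e-v\|+h\|e-v\|_{H^1}+h^{d/2}\|e-v\|_{L^\infty}\le Ch^2N,\qquad\|\eta v-\tilde v\|_{H^1}\le Ch\|v\|_{H^1}.$$

Furthermore, $\tilde v\le\eta v\le\eta e$, and $(\eta\lambda-\nu)e=\varepsilon^{-1}\big((\eta w)_--z_-\big)(\eta w-z)\le0$. Consequently,

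$$(\lambda,\tilde v)-(\nu,v)\le(\eta\lambda-\nu,e)+(\nu,e-v)\le Ch^2N^2 .$$

Now (3.2) gives $\|v\|_{H^1}^2\le ChN\|v\|_{H^1}+Ch^2N^2$, so $\|v\|_{H^1}\le ChN$. With (2.6) we conclude that

$$\|e\|_{L^\infty(B_1)}+\|\nabla e\|_{L^2(B_1)}\le Ch^{1/2}N.\tag{3.3}$$

*Step 2: this function is small.* On $B_1$ we have $-\Delta z=F+e+\nu\ge F+e$, and $z(0)\le-e(0)$. Let $z_0\in H_0^1(B_1)$ solve $-\Delta z_0=F+e$. Then $\|z_0\|_{L^\infty(B_1)}\le C\|F+e\|_{L^2(B_1)}$, and $z-z_0$ is continuous and superharmonic. The mean value inequality for $z-z_0$ at the origin and (3.3) give

$$\|z\|_{L^1(B_1)}=\int_{B_1}z\,\mathrm dx+2\varepsilon\int_{B_1}\nu\,\mathrm dx\le C\|F\|+C(h^{1/2}+\varepsilon)N .$$

The space $H^2(B_1)$ embeds compactly into $X:=H^1(B_1)\cap C(\bar B_1)$. So for every $\tau>0$, Ehrling's inequality gives $\|z\|_X\le\tau\|z\|_{H^2(B_1)}+C_\tau\|z\|_{L^1(B_1)}$. As $w=z+e$ on $B_1$, we obtain

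$$M(1)\le\big(C\tau+C_\tau(h^{1/2}+\varepsilon)\big)N+C_\tau\|F\| .$$

Choose first $\tau$ small and then $\kappa$ large, so that the factor in front of $N$ is at most $4^{-3}$. □

We iterate this lemma down to the scale $r:=\kappa(h+\varepsilon^{1/2})$. The control $u$ need not be bounded, so we measure $u-u^*$ by the weighted mean

$$m(x):=\Big(\int_\Omega k(x-\xi)\,|u-u^*|^2(\xi)\,\mathrm d\xi\Big)^{1/2},\qquad k(x):=\frac{r}{(r+|x|)^{d+1}} .$$

The kernel satisfies $\|k\|_{L^1(\mathbb R^d)}\le C$ and $|\nabla k|\le Ck/r$. For $R\ge r$, it is at least $r(5R)^{-d-1}$ on $B_{4R}(0)$. These three properties give

$$\|m\|\le Ct,\qquad|\nabla m|\le\frac Cr\,m,\qquad\|F\|_{L^2(\Omega\cap B_{4R}(x))}\le CR^{d/2}\Big(\frac Rr\Big)^{1/2}\big(1+m(x)\big).\tag{3.4}$$

In particular, $m(x)\le Cm(x')$ whenever $|x-x'|\le r$.

**Lemma 3.3.** *For small $\varepsilon$ and $h$, we have $|w|\le Cr^2(1+m)$ within distance $r$ of the set $\{w\le0\}$, and $P^h\lambda\le C(1+m)$ in $\Omega$.*

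**Proof.** Let $w(x_0)\le0$, and let $n\ge0$ be maximal with $4^nr\le r_0$. Then $4^{-n}\le Cr$, and $M(4^nr)\le C$ by Lemma 3.1. Lemma 3.2 with $R=4^jr$, $0\le j<n$, and (3.4) yield

$$M(r)\le4^{-3n}M(4^nr)+Cr^2\big(1+m(x_0)\big)\sum_{j=0}^{n-1}2^{-j}\le Cr^2\big(1+m(x_0)\big).$$

This proves the first claim. If $\varepsilon\ge h^2$, it also proves the second, since then $r^2\le C\varepsilon$.

Now let $\varepsilon<h^2$, so that $r\le Ch$. An element $T$ on which $\lambda\not\equiv0$ contains a point $x_0$ as above. Test (3.1) with the sum of the nodal basis functions of the vertices of $T$. This function is nonnegative, equals one on $T$, and is supported in $B_r(x_0)$. Hence

$$\int_T\lambda\,\mathrm dx\le Ch^{d/2-1}\|\nabla w\|_{L^2(B_r(x_0))}+Ch^{d/2}\|F\|_{L^2(B_r(x_0))}\le Ch^d\big(1+m(x_0)\big).\qquad\square$$

## 4. Error estimates

We abbreviate

$$E:=\varepsilon^{1/2}+h|\log h|+\|f-f^h\|_{H^{-1}(\Omega)}^{1/2}$$

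and begin with the state.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\varepsilon$ and $h$ be small. Then*

$$\|S(u)-S_{\varepsilon,h}(u)\|\le C\big(E^2+E\|u-u^*\|\big)\quad\forall u\in\mathcal B .$$

**Proof.** We keep the notation of Section 3. Since $\|S(u)-y\|\le C\|f-f^h\|_{H^{-1}(\Omega)}$, it suffices to estimate $y-y^h$. Let $D:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r_0\}$.

*Step 1: correction of $y^h$.* We replace $\lambda$ by two averages. Let $\hat\lambda$ be its elementwise $L^2$-projection onto affine functions, which acts on $V^h$ exactly as $\lambda$ does. Let $\tilde\lambda:=\beta*\lambda\ge0$, where $\beta$ is the indicator function of $B_h(0)$ divided by its volume.

Since $\lambda\ge0$, Lemma 3.3 gives $|\hat\lambda|\le CP^h\lambda\le C(1+m)$. Cutting off at a fixed level, we can thus write

$$u+f^h+\hat\lambda=q_1+q_2,\qquad\|q_1\|_{L^\infty(\Omega)}\le C,\qquad\|q_2\|\le Ct .$$

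By (2.2), $y^h=R^hG(q_1+q_2)$. By (2.5) and (2.7), the errors $e_i:=Gq_i-R^hGq_i$ satisfy

$$\|e_1\|+\|e_1\|_{L^\infty(D)}\le Ch^2|\log h|^2,\qquad\|e_2\|_{H^1(\Omega)}\le Cht.\tag{4.1}$$

Let $\Phi$ be the fundamental solution of $-\Delta$ in $\mathbb R^d$, and define

$$p:=\Phi*(\tilde\lambda-\hat\lambda),\qquad Y:=y^h+e_1+e_2+p .$$

Then $-\Delta Y=u+f^h+\tilde\lambda$ in $\Omega$, and $Y=p$ on $\partial\Omega$.

To bound $p$, write $\tilde\lambda-\hat\lambda=\sum_Tb_T$ with $b_T:=\beta*(1_T\lambda)-1_T\hat\lambda$. For any $\xi\in T$, the function $b_T$ vanishes outside $B_{2h}(\xi)$, is bounded by $C(1+m(\xi))$, and is orthogonal to affine functions. Therefore

$$|(\Phi*b_T)(x)|\le Ch^{d+2}(h+|x-\xi|)^{-d}\big(1+m(\xi)\big).$$

Indeed, for $|x-\xi|\ge4h$, subtract from $\Phi(x-\cdot)$ its affine Taylor polynomial at $\xi$ and use $|D^2\Phi|\le C|\cdot|^{-d}$. For $|x-\xi|<4h$, subtract the value $c$ of $\Phi$ on $\partial B_h(0)$ and use $\|\Phi-c\|_{L^1(B_{6h}(0))}\le Ch^2$.

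Averaging over $\xi\in T$ and summing over $T$, we find on $\bar\Omega$

$$|p|\le C\big(h^2|\log h|+\tilde m\big),\qquad\tilde m(x):=\int_\Omega\frac{h^2\,m(\xi)}{(h+|x-\xi|)^d}\,\mathrm d\xi.\tag{4.2}$$

On a fixed bounded set, the kernel in (4.2) and its gradient have $L^1$-norm at most $Ch$. Young's convolution inequality gives $\|\tilde m\|_{H^1(\Omega)}\le Cht$. In particular, $\|Y-y^h\|\le C(E^2+Et)$.

*Step 2: comparison with $y$.* Set

$$\zeta:=C_1\big(E^2+r^2m+\tilde m\big)+|e_2| .$$

By (3.4) and Step 1, $\|\zeta\|_{H^1(\Omega)}\le C(E^2+Et)$. On $D$ we have

$$Y-\psi=w+(\psi^h-\psi)+e_1+e_2+p .$$

Lemma 3.3 gives $w\ge-Cr^2(1+m)$ on $D$. It also gives $w\le Cr^2(1+m)$ on $\{\tilde\lambda>0\}$, because this set lies within distance $h$ of $\{w<0\}$, and hence in $D$. By (4.1) and (4.2), a sufficiently large constant $C_1$ therefore ensures

$$Y\ge\psi-\zeta\ \text{ on }D,\qquad Y\le\psi+\zeta\ \text{ on }\{\tilde\lambda>0\},\qquad|Y|\le\zeta\ \text{ on }\partial\Omega.\tag{4.3}$$

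In particular, $v_1:=(Y-y-\zeta)_+$ and $v_2:=(y-Y-\zeta)_+$ belong to $H_0^1(\Omega)$. Where $v_1>0$ we have $Y>\psi+\zeta$, so $\tilde\lambda v_1=0$. The set $\{\mu>0\}$ lies in $\{y=\psi\}\subset D$, so (4.3) also gives $\mu v_2=0$. Since $-\Delta(Y-y)=\tilde\lambda-\mu$, it follows that

$$\|\nabla v_1\|^2=-(\mu,v_1)-a(\zeta,v_1),\qquad\|\nabla v_2\|^2=-(\tilde\lambda,v_2)-a(\zeta,v_2).$$

Thus $\|\nabla v_i\|\le\|\nabla\zeta\|$. From $|Y-y|\le\zeta+v_1+v_2$ and Poincaré's inequality we get $\|Y-y\|\le C\|\zeta\|_{H^1(\Omega)}$. Together with Step 1, this proves the theorem. □

The term $E\|u-u^*\|$ can be absorbed by the quadratic growth condition. This is why no regularity of the discrete controls is needed for the main result.

**Theorem 4.2.** *Let Assumption 2.1 hold. There are $\varepsilon_d,h_d,C_*>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_d$ and $0<h\le h_d$.*

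*(a) Every $u\in\mathcal B$ with $g_{\varepsilon,h}(u)\le g_{\varepsilon,h}(P^hu^*)$ satisfies*

$$\|u-u^*\|\le C_*\Big(\varepsilon^{1/2}+h|\log h|+\|f-f^h\|_{H^{-1}(\Omega)}^{1/2}\Big).\tag{4.4}$$

*(b) Once $h$ is so small that $P^hu^*\in\mathcal B$, the functional $g_{\varepsilon,h}$ attains its minimum over $U^h\cap\mathcal B$, and every minimizer $u^*_{\varepsilon,h}$ satisfies (4.4). If $C_*E<\rho$, it is a local solution of (2.3). The same is true with $L^2(\Omega)$ in place of $U^h$.*

**Proof.** Let $s:=\|u^*-P^hu^*\|$. Then $\|P^hu^*\|^2=\|u^*\|^2-s^2$, and $\|S_{\varepsilon,h}(P^hu^*)-S_{\varepsilon,h}(u^*)\|\le Chs$ by (2.5). Hence

$$g_{\varepsilon,h}(P^hu^*)-g_{\varepsilon,h}(u^*)\le Chs-\tfrac\alpha2s^2\le Ch^2.\tag{4.5}$$

The exact and discrete states are bounded on $\mathcal B$, so the bound of Theorem 4.1 also holds for $|g(u)-g_{\varepsilon,h}(u)|$. Let $u$ be as in (a) and $t:=\|u-u^*\|$. Then (2.1) and (4.5) give

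$$\delta t^2\le g(u)-g(u^*)\le g_{\varepsilon,h}(u)-g_{\varepsilon,h}(u^*)+C(E^2+Et)\le C(E^2+Et).$$

This implies $t\le C_*E$ and proves (a).

In (b), the feasible set is nonempty and weakly compact. The functional is weakly lower semicontinuous on it, because $L^2(\Omega)$ embeds compactly into $H^{-1}(\Omega)$. So minimizers exist, and (a) applies to them. If $C_*E<\rho$, they lie in the interior of $\mathcal B$ and are therefore local solutions. □

The minimizers in (b) are the discrete solutions considered in [1, Theorem 4.9]. By (2.5), we obtain the rate stated there.

**Corollary 4.3.** *Let Assumption 2.1 hold. Suppose that either $f^h=f$, or $f^h=P^hf$ and $\|f-P^hf\|=O(h|\log h|^2)$, as is the case for $f\in H^1(\Omega)$. Then, for all sufficiently small $\varepsilon$ and $h$, the controls $u^*_{\varepsilon,h}$ are local solutions of (2.3) and*

$$\|u^*_{\varepsilon,h}-u^*\|\le C\big(\varepsilon^{1/2}+h|\log h|\big)$$

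*with $C$ independent of $\varepsilon$ and $h$. For $\varepsilon=O(h^2)$ the error is $O(h|\log h|)$.*

## 5. An example with a rough disturbance

This section is not needed for the proofs above. It shows that the data term in (4.4) cannot be dropped when $f^h=P^hf$.

**Example 5.1.** Let $\Omega=(0,1)$, $I=[\frac14,\frac34]$ and $\alpha=1$. We use uniform meshes of width $h_n=2^{-2^n}$, $n\ge1$, and $\varepsilon_n=h_n^2$.

*The data.* Fix a smooth function $\varphi\not\equiv0$ supported in $I$, and set

$$\sigma_n(x):=h_n^{9/8}\varphi(x)\sin\big(h_n^{-1/4}x\big),\qquad s_n:=\sigma_n'.$$

Then $\|s_n\|_{C^2}\to0$, and $\|s_n\|\ge ch_n^{7/8}$ for large $n$ with some $c>0$. On each element $T$ of the $n$-th mesh, with midpoint $x_T$, define

$$f_n(x):=4h_n^{-2}\Big(\int_T\sigma_n\Big)\operatorname{sign}(x-x_T).$$

Since $|f_n|\le Ch_n^{1/8}$, the function $f:=\sum_nf_n$ is bounded. The remaining data are

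$$u^*:=x(x-1),\quad y^*:=G(u^*+f),\quad\psi:=y^*-\operatorname{dist}(\cdot,I)^2,\quad y_d:=y^*-2-1_I .$$

Note that $\psi\in W^{2,\infty}(\Omega)$ and $\psi<0$ on $\partial\Omega$.

*Quadratic growth.* Let $s=0$, or $s=s_n$ with $n$ large, and consider the problem with disturbance $f+s$. The control $u_s:=u^*-s$ is nonpositive and has the state $y^*$. The function $y^*-y_d-u_s''=1_I+s''$ is nonnegative and vanishes outside $I=\{y^*=\psi\}$.

Any control $u$, with state $y$ and multiplier $\mu$, satisfies $u-u_s=-(y-y^*)''-\mu$. Expanding $J$ and integrating by parts, we get

$$J(y,u)-J(y^*,u_s)\ge\tfrac12\|u-u_s\|^2+(1_I+s'',y-y^*)-(u_s,\mu)\ge\tfrac12\|u-u_s\|^2 .$$

So all these problems satisfy Assumption 2.1 with uniform bounds, with $\delta=\frac12$ and any $\rho$.

*The error.* Let $u_n$ be a minimizer from Theorem 4.2(b) for the disturbance $f$, with $h=h_n$, $\varepsilon=\varepsilon_n$ and $f^h=P^hf=\sum_{j<n}f_j$. For $v\in V^{h_n}$ we have $(f_n,v)=(\sigma_n,v')=-(s_n,v)$. The scheme is therefore unchanged if $f^h$ is replaced by $\tilde f^h:=s_n+\sum_{j\le n}f_j$. By (2.5),

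$$\|f+s_n-\tilde f^h\|_{H^{-1}(\Omega)}=\|f-P^{h_{n+1}}f\|_{H^{-1}(\Omega)}\le Ch_{n+1}=Ch_n^2 .$$

For large $n$, we have $P^hu_{s_n}\in\mathcal B$, so that $g_{\varepsilon,h}(u_n)\le g_{\varepsilon,h}(P^hu_{s_n})$. Also $\|u_n-u_{s_n}\|\le2\rho$. We may thus apply Theorem 4.2(a) with $f+s_n,\tilde f^h,u_{s_n},2\rho$ in place of $f,f^h,u^*,\rho$. It gives $\|u_n-u_{s_n}\|\le Ch_n|\log h_n|$ with $C$ independent of $n$. Consequently,

$$\|u_n-u^*\|\ge ch_n^{7/8}-Ch_n|\log h_n| ,$$

and (1.1) fails.

## 6. Conclusion

Under quadratic growth, the control error estimate follows from a growth bound at discrete contact points and one comparison with the exact state. The argument treats penalization and discretization together, and it needs no optimality system, no dual problem for the nonlinear equation and no discrete maximum principle. It gives the rate $\varepsilon^{1/2}+h|\log h|$ for every bounded disturbance that is integrated exactly. If the disturbance is replaced by its elementwise means, some additional condition on it is necessary for this rate, and $f\in H^1(\Omega)$ is sufficient.

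## References

[1] Weiß O, Weymuth M. On solving elliptic obstacle problems by constant abs-linearization. Results Control Optim 2023;13:100309.

[2] Meyer C, Thoma O. A priori finite element error analysis for optimal control of the obstacle problem. SIAM J Numer Anal 2013;51:605–28.

[3] Hafemeyer D, Kahle C, Pfefferer J. Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem. Numer Math 2020;144:133–56. arXiv:1811.09260.

[4] Nochetto RH. Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries. Numer Math 1988;54:243–55.

[5] Christof C, Meyer C. A note on a priori $L^p$-error estimates for the obstacle problem. Numer Math 2018;139:27–45.

[6] Meyer C, Weymuth M. A priori error analysis for an optimal control problem governed by a variational inequality of the second kind. 2020. arXiv:2011.12199.

[7] Schatz AH, Wahlbin LB. Interior maximum norm estimates for finite element methods. Math Comp 1977;31:414–42.

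[8] Casas E, Tröltzsch F. Error estimates for the finite-element approximation of a semilinear elliptic control problem. Control Cybern 2002;31:695–712.

[9] Falk RS. Error estimates for the approximation of a class of variational inequalities. Math Comp 1974;28:963–71.

[10] Mosco U, Strang G. One-sided approximation and variational inequalities. Bull Amer Math Soc 1974;80:308–12.

[11] Nitsche JA, Schatz AH. Interior estimates for Ritz–Galerkin methods. Math Comp 1974;28:937–58.

[12] Caffarelli LA. The obstacle problem revisited. J Fourier Anal Appl 1998;4:383–402.

[13] Avellaneda M, Lin F-H. Compactness methods in the theory of homogenization. Comm Pure Appl Math 1987;40:803–47.

[14] Nochetto RH, Siebert KG, Veeser A. Pointwise a posteriori error control for elliptic obstacle problems. Numer Math 2003;95:163–95.

[15] Kinderlehrer D, Stampacchia G. An introduction to variational inequalities and their applications. Philadelphia: SIAM; 2000.

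[16] Grisvard P. Elliptic problems in nonsmooth domains. Boston: Pitman; 1985.

[17] Brenner SC, Scott LR. The mathematical theory of finite element methods. 3rd ed. New York: Springer; 2008.
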